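# Critical Scenarios in Multistage Model Predictive Control: Exact Worst-Case Counts for Linear Models with Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity-assisted multistage nonlinear model predictive control imposes constraints only on a set of critical scenarios, whose size grows linearly with the horizon. We ask how many scenarios a reduced tree must keep in order to reject a first control move that the full tree rejects. We consider linear prediction models with $n$ states, $m\le n$ inputs, additive uncertainty and convex constraints, and assume that the full problem is feasible. For this class we determine the worst-case number exactly, at every robust horizon. It obeys a Fibonacci-type recursion with growth rate in $[m,m+1)$, and grows exponentially whenever $n\ge2$. A single time-invariant plant with box constraints attains it at all horizons. For a prescribed time-invariant pair $(A,B)$ with independent inputs, and with mixed state-input constraints allowed, the same formula is exact once $n$ is replaced by the rank of the first controllability matrix with dependent columns. The growth rate persists when only violations of a fixed small size have to be detected. If the uncertainty also enters the system matrices, the exact rate becomes $m+1$.

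Keywords: *Robust Model Predictive Control, Scenario Trees, Critical Scenarios, Helly-Type Theorems, Controllability Indices*

## 1. Introduction

Model predictive control (MPC) applies only the first move of an optimized input sequence. Under uncertainty, this move should leave the controller able to meet its constraints whatever happens next. Feedback min-max MPC [12] and multistage nonlinear MPC (NMPC) [6] test this on a scenario tree, in which later inputs may react to earlier disturbances. The tree grows exponentially with the robust horizon $N_r$.

Several methods therefore keep only scenarios that threaten the constraints [4, 13, 14]. The sensitivity-assisted multistage NMPC (samNMPC) of Thombre, Yu, Jäschke and Biegler [13] fixes the inputs and reads off a worst-case scenario for each inequality from the signs of its sensitivities. The resulting tree grows linearly with the horizon and performs well in the reported case studies. However, the scenarios are selected without recourse and then used with recourse. Where the reduced tree does not branch, the controller can anticipate the next disturbance and shift a violation onto a branch that was removed. This raises the question of how many scenarios the *best possible* selection needs.

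For a parametrized policy, the answer comes from Helly's theorem: the number of support constraints is at most the number of decision variables [3]. Structural refinements appear in [10, 15], and for affine disturbance feedback the stagewise bounds of [15] are linear in the stage. With unrestricted recourse, each added scenario brings new decision variables, so these bounds no longer give small trees. For such problems, [7] bounds violation probabilities of sampled trees, and [9] identifies the scenarios that affect the value of a distributionally robust problem. Applying Helly's theorem at each node gives the elementary bound $(m+1)^{N_r-1}$ for our question. We are not aware of an earlier determination of the exact number.

In this study we find that number for linear models with additive uncertainty and convex constraints, assuming the full problem is feasible. The class includes linearizations along a reference trajectory, from which samNMPC takes its sensitivities. The growth rate is the positive root $\lambda$ of

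$$\sum_{s=1}^{n}\lambda^{-\lceil s/m\rceil}=1. \tag{1}$$

It is always below the Helly rate $m+1$, and it exceeds one as soon as there are two states. With two states and one input, the worst-case counts are the Fibonacci numbers.

The upper bounds use the classical backward recursion for feasible sets [1], with the inputs eliminated as in [5]. The new step is to track how many scenarios support each inequality, and to show that inequalities needing many scenarios have their normals in a small subspace.

Section 2 formulates the problem. Section 3 proves the upper bounds, and Section 4 shows that they are attained. Section 5 gives two case studies, and Section 6 concludes.

## 2. Background development

### 2.1. Multistage MPC on a reduced tree

Let $\mathbb M$ be a finite set of realizations, let $1\le N_r\le N$, and put $K=N_r-1$. A scenario is a sequence $c=(d_0,\dots,d_{N_r-1})\in\mathbb C=\mathbb M^{N_r}$, continued by $d_l=d_{N_r-1}$ for $l\ge N_r$. A node at stage $l$ is a history $(d_0,\dots,d_{l-1})$.

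At the current state $x$, the problem on a nonempty set $S\subseteq\mathbb C$ has the following constraints, for $c,c'\in S$ and $l=0,\dots,N-1$:

$$z^c_{l+1}=A_lz^c_l+B_lv^c_l+w_l(d^c_l),\qquad z^c_0=x, \tag{2a}$$

$$(z^c_l,v^c_l)\in\mathbb Y_l,\qquad z^c_N\in\mathbb X_f, \tag{2b}$$

$$v^c_l=v^{c'}_l\quad\text{if $c$ and $c'$ share their node at stage $l$}. \tag{2c}$$

Here $z^c_l\in\mathbb R^n$, $v^c_l\in\mathbb R^m$ and $1\le m\le n$. The choice $S=\mathbb C$ gives ideal multistage MPC. In a soft-constrained formulation, feasibility of (2) means that all slacks can be zero.

**Assumption 1.** *The sets in (2b) are convex, and (2) is feasible for $S=\mathbb C$.*

In the upper bounds, the sets in (2b) may also depend on the node.

**Definition 1.** *(Critical scenario number) A set $S$ accepts the move $u$ if (2) has a solution with $v_0=u$, and rejects it otherwise. A move is unsafe if $\mathbb C$ rejects it. For an unsafe move,*

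$$\kappa(u)=\min\{|S| : S\text{ rejects }u\}.$$

The minimizing set may depend on $x$, on $u$ and on all the data. A lower bound on $\kappa$ therefore applies to every selection rule.

If all scenarios had to share one input sequence, Helly's theorem would give $\kappa(u)\le m(N-1)+1$. Any faster growth is caused by recourse.

### 2.2. The counting sequence

For $k\ge0$, put $\gamma_s(k)=0$ when $s>n$, and for $s=1,\dots,n$ let

$$\gamma_s(0)=1,\qquad \gamma_s(k+1)=\gamma_1(k)+\dots+\gamma_m(k)+\gamma_{s+m}(k). \tag{3}$$

Define

$$H_k(n,m)=\gamma_1(k).$$

We write (3) as $\gamma(k+1)=G^0\gamma(k)$, with a zero-one matrix $G^0\in\mathbb R^{n\times n}$. The root $\lambda=\lambda(n,m)$ of (1) satisfies $m\le\lambda<m+1$, and $\lambda>1$ exactly when $n\ge2$.

**Lemma 1.** *(Growth rate) There is a vector $a$ with $G^0a=\lambda a$ and $1=a_1\ge\dots\ge a_n\ge\frac12$. Consequently, $\lambda^k\le H_k(n,m)\le2\lambda^k$.*

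*Proof.* Let $a_s=\theta\sum_{j\ge0:\,s+jm\le n}\lambda^{-j-1}$, with $\theta$ chosen so that $a_1=1$. This sequence is nonincreasing. For $s\le n$ we have $\lambda a_s=\theta+a_{s+m}$, and (1) gives $a_1+\dots+a_m=\theta$. Thus $G^0a=\lambda a$.

Since $\theta\ge1$ and $\lambda=\lambda a_1\le\theta+1$, we obtain $a_s\ge\theta/\lambda\ge\frac12$. Finally, apply $(G^0)^k$ to $a\le\mathbf 1\le2a$. ■

### 2.3. Projection and feedback equivalence

Two classical facts are needed.

**Fact 1.** *(Projection, [11]) The projection onto $z$ of a finite system $c_j^Tz+g_j^Tv\le\beta_j$ is described by the inequalities $\sum_j\mu_jc_j^Tz\le\sum_j\mu_j\beta_j$, where $\mu$ ranges over the extreme rays of $\{\mu\ge0:\sum_j\mu_jg_j=0\}$. On the support of such a ray, the $g_j$ are minimally dependent: they are linearly dependent, and every proper subfamily is independent.*

For a pair $(A,B)$ with $\operatorname{rank}B=m$, the controllability indices $\nu_1\ge\dots\ge\nu_m\ge1$ are defined by

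$$\operatorname{rank}[B,\dots,A^{j-1}B]=\sum_i\min(\nu_i,j),\qquad j\ge1.$$

**Fact 2.** *(Brunovský form, [2]) State feedback and invertible changes of state and input coordinates bring every controllable pair to the form*

$$z^+_{i,j}=z_{i,j+1}\quad(0\le j<\nu_i-1),\qquad z^+_{i,\nu_i-1}=v_i,\qquad i=1,\dots,m. \tag{4}$$

These transformations preserve convexity, the constraints (2c), and $\kappa$.

**Definition 2.** *(Effective order) Let $\nu=\nu_m$, the largest integer for which $[B,\dots,A^{\nu-1}B]$ has independent columns. The effective order of $(A,B)$ is*

$$\bar n=\operatorname{rank}[B,AB,\dots,A^{\nu}B]=\sum_i\min(\nu_i,\nu+1).$$

We have $\bar n=n$ for generic pairs and for all controllable single-input pairs.

## 3. Sufficient numbers of critical scenarios

### 3.1. Eliminating the recourse inputs

Fix a move $u$ and a set $S_0$ that rejects it. We may assume that the sets in (2b) are polyhedra. Indeed, choose one solution with $v_0=u$ for each set that accepts $u$, and one solution of the full problem. Replace each set in (2b) by the convex hull of the finitely many points that these solutions place in it. This changes neither Assumption 1 nor the family of sets that reject $u$.

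We work in the tree of $S_0$. A node $o$ at stage $l\in\{1,\dots,N_r\}$ has *height* $N_r-l$. For a nonempty set $S\subseteq S_0$ of scenarios through $o$, let $X_o(S)$ be the polyhedron of states at $o$ from which the remaining constraints of $S$ can be met. We write $X_o$ when $S$ contains all scenarios of $S_0$ through $o$. By Assumption 1, $X_o$ is nonempty.

**Definition 3.** *(Description) A description of $o$ is a finite list of inequalities $p^Tz\le\beta$, with $p\ne0$, that defines $X_o$. Each inequality carries a witness, namely a set $S$ such that the inequality holds on $X_o(S)$. Its size is $|S|$.*

A node of height zero lies on only one scenario, so it has a description with all sizes equal to one. This accounts for all stages after the robust horizon. The other descriptions are built recursively.

**Lemma 2.** *(Elimination) Let $o$ be a node at stage $l<N_r$, and fix descriptions of its children. Then $o$ has a description in which every inequality is derived from $r\ge0$ inequalities of the children. Their normals $p_1,\dots,p_r$ are linearly independent. The new size is at most the sum of their sizes, or is one if $r=0$. Moreover, one of the following holds:*

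1. *The vectors $B_l^Tp_1,\dots,B_l^Tp_r$ are linearly independent.*
2. *These vectors are minimally dependent, and the new normal is $A_l^T\sum_j\mu_jp_j$, where $\mu>0$ and $B_l^T\sum_j\mu_jp_j=0$.*

*Proof.* The set $X_o$ is the projection onto $z$ of the local inequalities (2b) together with the inherited inequalities

$$p^T\big(A_lz+B_lv+w_l(d)\big)\le\beta.$$

Apply Fact 1. Inequalities with zero normal can be discarded because $X_o$ is nonempty.

For a given extreme ray, take the union of the witnesses of the inherited inequalities in its support. If there are none, take any one scenario through $o$. Every $(z,v)$ that is feasible for this set satisfies all inequalities in the support, and hence their combination. The set is therefore a witness.

If the support contains a local inequality, the inherited ones form a proper subfamily, and case 1 holds. Otherwise case 2 holds. In that case, any dependence among the $p_j$ would also be a dependence among the $B_l^Tp_j$, and so a multiple of $\mu$. The new normal would then be zero. Thus the $p_j$ are independent in both cases. ■

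Since $S_0$ rejects $u$, either $(x,u)\notin\mathbb Y_0$ or some state at stage 1 violates an inequality in its description. In the first case any single scenario rejects $u$. In the second case the witness of that inequality does. It remains to bound the sizes at height $K$.

### 3.2. Time-varying models

**Theorem 1.** *(Upper bound) Under Assumption 1, every set that rejects a move $u$ contains a rejecting subset of at most $H_K(n,m)$ scenarios. In particular, $\kappa(u)\le H_K(n,m)$.*

*Proof.* Consider the inequalities at all nodes of height $k$. Let $W_s(k)$ be the span of the normals of those whose size exceeds $\gamma_s(k)$. We prove by induction on $k$ that

$$\dim W_s(k)\le s-1\qquad\text{for all }s\ge1. \tag{5}$$

This is trivial for $s>n$. It holds for $k=0$ and $s\le n$ because all sizes are then one.

Assume (5) at height $k$. Among inequalities with independent normals, the $j$th largest size is then at most $\gamma_j(k)$. Hence at most $m$ such inequalities have total size at most

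$$T=\gamma_1(k)+\dots+\gamma_m(k).$$

Fix $s\le n$. Let $l$ be the stage of height $k+1$, and suppose that an inequality at this height has size greater than

$$\gamma_s(k+1)=T+\gamma_{s+m}(k).$$

It cannot be derived from $m$ or fewer inequalities. So case 2 of Lemma 2 holds with $r=m+1$. The $m$ largest inherited sizes sum to at most $T$, and therefore the smallest exceeds $\gamma_{s+m}(k)$. Thus all the $p_j$ lie in $W=W_{s+m}(k)$.

Any $m$ of the vectors $B_l^Tp_j$ are independent, so $B_l^T$ maps $W$ onto $\mathbb R^m$. The new normal consequently lies in

$$A_l^T\big(W\cap\ker B_l^T\big),$$

a space of dimension at most $(s+m-1)-m=s-1$. This space is the same for all nodes at stage $l$, which proves (5) at height $k+1$.

Finally, $W_1(K)=\{0\}$ and all normals are nonzero. Every size at height $K$ is therefore at most $\gamma_1(K)$. ■

The bound applies to every inclusion-minimal rejecting set. Deleting redundant scenarios in any order will therefore reach it.

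### 3.3. Time-invariant models

**Theorem 2.** *(Upper bound for a given plant) Suppose that Assumption 1 holds, $A_l=A$, $B_l=B$ and $\operatorname{rank}B=m$. Then Theorem 1 holds with $H_K(\bar n,m)$ in place of $H_K(n,m)$.*

*Proof.* At each node, subtract from the state its value under zero inputs. The difference lies in the controllable subspace, and the constraints become node-dependent convex sets. By Fact 2, we may assume that the dynamics are (4).

Define the *level* of a nonzero normal $p$ as the least $j$ for which some $p_{i,j}$ is nonzero. If $p$ has level at least $j$, then (4) gives two properties:

- $B^Tp$ is supported on $\{i:\nu_i>j\}$;
- $A^Tp$ is zero or has level at least $j+1$.

Let $\rho<m$ be the number of indices that exceed $\nu$, so that $\bar n=\nu m+\rho$. Use (3) with $\bar n$ in place of $n$. Put $T_k=0$ for $k<0$, $T_0=1$, and $T_{k+1}=\sum_{i\le m}\gamma_i(k)$ for $k\ge0$. Define

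$$\alpha_j(k)=T_k+T_{k-1}+\dots+T_{k-\min(j,\nu)}.$$

Unrolling (3) gives $\gamma_s(k)=\sum_{j\ge0:\,s+jm\le\bar n}T_{k-j}$. In particular, $\gamma_i(k)=\alpha_{\nu_i-1}(k)$ for $i\le m$, and $T_k$ is nondecreasing in $k$.

We claim that an inequality of level $j$ at height $k$ has size at most $\alpha_j(k)$. This is clear for $k=0$. Assume it at height $k$.

First let $B^Tp_1,\dots,B^Tp_r$ be independent, with levels $j_1\ge\dots\ge j_r$. The first $s$ of these vectors are supported on $\{i:\nu_i>j_s\}$, so $j_s\le\nu_s-1$. The total size of the corresponding inequalities is therefore at most

$$\sum_{s\le m}\alpha_{\nu_s-1}(k)=T_{k+1}. \tag{6}$$

Since $T_{k+1}=\alpha_0(k+1)\ge1$, this settles case 1 of Lemma 2.

In case 2, let $j$ be the least inherited level. The new normal has level at least $j+1$. If $j<\nu$, set aside one inequality of level $j$ and apply (6) to the others. The new size is at most

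$$\alpha_j(k)+T_{k+1}=\alpha_{j+1}(k+1).$$

If $j\ge\nu$, the vectors $B^Tp_s$ lie in a space of dimension $\rho$, so $r\le\rho+1$. Monotonicity of $T_k$ gives $\alpha_\nu(k)\le2\alpha_{\nu-1}(k)$. The new size is then at most

$$(\rho+1)\alpha_\nu(k)\le\rho\,\alpha_\nu(k)+(m-\rho+1)\alpha_{\nu-1}(k)=T_{k+1}+\alpha_{\nu-1}(k)=\alpha_\nu(k+1).$$

This proves the claim. No level exceeds $\nu_1-1$, so all sizes at height $K$ are at most $\alpha_{\nu_1-1}(K)=H_K(\bar n,m)$. ■

### 3.4. Reproducing an optimal value

In samNMPC, the nominal and noncritical cost terms depend only on the nominal trajectory. For an objective consisting of such terms, the same count controls the optimal value.

**Corollary 1.** *(Optimal value) Suppose that Assumption 1 holds with polyhedral sets. Let the objective be a finite convex function of the inputs along one nominal scenario, and let its minimum over the full tree be attained. Then some set of at most*

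$$1+m\sum_{k=0}^{K}H_k(n,m)$$

*scenarios, including the nominal one, gives the same optimal value.*

*Proof.* Take $S_0=\mathbb C$. Nominal inputs extend to a solution on the full tree exactly when they satisfy the nominal constraints and the descriptions of all nodes that branch directly off the nominal path.

By the KKT conditions and Carathéodory's theorem for cones, a minimizer stays optimal when only a suitable subfamily of these inequalities, with independent gradients, is kept. An inequality from a node branching off at stage $l+1$ involves only $v_0,\dots,v_l$. Thus at most $m(l+1)$ of the retained inequalities come from such nodes at stages $1,\dots,l+1$.

Those from stage $l+1$ have size at most $H_{K-l}$, which is nonincreasing in $l$. The total size is therefore at most $m\sum_{l=0}^KH_{K-l}$. The nominal scenario and the witnesses enforce all retained inequalities. ■

## 4. Necessary numbers of critical scenarios

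### 4.1. A benchmark plant

Fix $n\ge2$, $m\le n$ and $\eta\in\{0,1\}$. Obtain $G$ from $G^0$ by adding $\eta$ to the entries $(t,i)$ with $t>n-m$, $i\le m$ and $i\equiv t\pmod m$. The value $\eta=1$ is needed only to obtain box constraints.

The matrix $G$ is irreducible. Let $\lambda_\eta\ge1$ be its Perron root, and let $a>0$ be its right Perron vector, normalized by $\max_ta_t=1$. For $\eta=0$, these are the quantities in Lemma 1.

Let $n_d=\lceil\log_2n\rceil$ and $\mathbb M=\{-1,0,1\}^{n_d}$, the usual grid of minimum, nominal and maximum values. Choose distinct corners $d^1,\dots,d^n\in\{-1,1\}^{n_d}$. For a gain $\omega>0$, the plant starts at $x=0$ and obeys

$$z_i^+=v_i+(d^i)^Td\quad(i\le m),\qquad z_{t+m}^+=\omega z_t-\sum_{i\le m}v_i+(d^{t+m})^Td\quad(t\le n-m). \tag{7}$$

Define $b_i=n_d$ for $i\le m$ and $b_{t+m}=\omega b_t+n_d$ for $t\le n-m$, and write $\xi=z-b$. At every stage we impose

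$$\omega\xi_t\le\sum_{i\le m}G_{ti}v_i,\qquad t=n-m+1,\dots,n. \tag{8}$$

**Lemma 3.** *(One step)*

1. *Suppose that $v$ satisfies (8). Let $y_q$ be the value of $\xi_q^+$ under the disturbance $d^q$. Then $\omega\xi\le Gy$.*
2. *Suppose that $h\in[0,1]^n$ and $\omega\xi\le Gh$. Then $v=(h_1,\dots,h_m)$ satisfies (8). For each $q$, it gives $\xi_q^+\le h_q$ if $d=d^q$, and $\xi_q^+\le0$ if $d\ne d^q$.*

*Proof.* By (7), we have $y_i=v_i$ and $y_{t+m}=\omega\xi_t-\sum_iv_i$. The first $n-m$ rows of $\omega\xi\le Gy$ are therefore equalities, and the other rows are (8).

For part 2, the last $m$ rows of $\omega\xi\le Gh$ give (8), and the other rows give $y\le h$. Moreover,

$$\xi_q^+=y_q-\big(n_d-(d^q)^Td\big).$$

The term in parentheses is at least one for every $d\in\mathbb M\setminus\{d^q\}$. ■

We use two designs, each with a test move $u_\delta$, where $0<\delta<1$ and $e_q$ denotes a unit vector.

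- **Design S (state bounds, any $N\ge N_r$).** Take $\omega=2\lambda_\eta$ and impose $\xi\le a/\omega$ at all stages, including the last. Put $u_\delta=(1+\delta)2^{-K}(a_1/\omega)e_1$.
- **Design T (terminal bounds, $N=N_r$).** Take $\omega=\lambda_\eta$ and impose $\xi\le0$ at stage $N$. Put $u_\delta=\delta a_1e_1$.

Lemma 3 with $h=0$ shows that $v\equiv0$ is feasible in both designs. The origin satisfies all inequalities strictly.

The state matrix in (7) is nilpotent. All trajectories with inputs in $[0,1]^m$ therefore stay in a bounded set that does not depend on the horizons. Every solution constructed below uses such inputs. We may thus add *loose bounds*, valid on all these trajectories, to make the constraint sets polytopes.

### 4.2. The critical tree

Declare the stage-1 node $o_1=(d^1)$ critical, of type 1. If $o$ is critical of type $t$ and has positive height, declare its child $od^q$ critical, of type $q$, whenever $G_{tq}>0$. By (3), there are exactly $H_K(n,m)$ critical leaves.

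Consider a random walk that starts at $o_1$ and moves from type $t$ to the child of type $q$ with probability

$$\frac{G_{tq}a_q}{\lambda_\eta a_t}.$$

For $\eta=0$ this is Parry's Markov chain [8]. Let $\varepsilon(S)$ be the probability that the walk ends at a leaf outside $S$.

**Lemma 4.** *(Rejection requires almost all of the critical tree)*

1. *Consider a solution of (7), (8) and (2c) on the full tree with $v_0=u_\delta$. At some critical leaf, of type $t$, it exceeds the bound on $\xi_t$ by at least $\delta a_t/\omega$ in Design S, and by at least $\delta a_t$ in Design T. In particular, $u_\delta$ is unsafe.*
2. *In both designs, every nonempty $S$ with $\varepsilon(S)\ge\delta$ accepts $u_\delta$.*

*Proof.* For part 1, combine the first part of Lemma 3 with $Ga=\lambda_\eta a$. A critical node of type $t$ and positive height then has a critical child, of some type $q$, with

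$$\frac{\xi_q^+}{a_q}\ge\frac{\omega}{\lambda_\eta}\,\frac{\xi_t}{a_t}.$$

At $o_1$, the value of $\xi_1$ is the first component of $u_\delta$. After $K$ steps we reach a leaf with $\xi_t\ge(1+\delta)a_t/\omega$ in Design S, and with $\xi_t\ge\delta a_t$ in Design T.

For part 2, we send the excess to the missing leaves. For a critical node $o$, let

$$\psi(o)=\frac{\delta}{\varepsilon(S)}\,\Pr(\text{the walk ends outside }S\mid\text{it visits }o).$$

Then $0\le\psi\le1$ and $\psi(o_1)=\delta$, and $\psi$ vanishes at critical leaves in $S$. For $o$ of type $t$ and height $k$, define

$$f(o)=2^{-k}\,\frac{a_t}{\omega}\,\big(1+\psi(o)\big)\ \text{ in Design S},\qquad f(o)=a_t\psi(o)\ \text{ in Design T}.$$

In both designs $0\le f\le1$ and $u_\delta=f(o_1)e_1$. Conditioning on the next step of the walk gives, for $k\ge1$,

$$\omega f(o)=\sum_{q:\,G_{tq}>0}G_{tq}\,f(od^q). \tag{9}$$

We choose inputs so that the following holds up to stage $N_r$:

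$$\xi\le f(o)e_t\ \text{ at a critical node $o$ of type $t$},\qquad \xi\le0\ \text{ at every other node}. \tag{10}$$

At the root, $\xi=-b\le0$. Apply the second part of Lemma 3 with the following vectors $h$:

- at the root, $h=f(o_1)e_1$;
- at a critical node $o$ of type $t$, $h_q=f(od^q)$ if $G_{tq}>0$, and $h_q=0$ otherwise;
- at every other node, $h=0$.

Relations (9) and (10) give $\omega\xi\le Gh$. Hence (8) holds at the node, and (10) holds at its children.

In Design T, $f$ vanishes at the critical leaves in $S$, so all terminal constraints of $S$ hold.

In Design S, we have $f(o)\le a_t/\omega$ at positive heights and at critical leaves in $S$. The state bounds therefore hold on $S$ up to stage $N_r$. It remains to treat the stages after the robust horizon when $N>N_r$. From a noncritical leaf, use $v=0$.

At a critical leaf of type $t$ in $S$, the disturbance stays at $d^t$. Since $G$ is irreducible and $n\ge2$, there is $q\ne t$ with $G_{tq}\ge1$. Apply Lemma 3 with $h=(a_t/G_{tq})e_q$. As $h_t=0$, the next state satisfies $\xi\le0$, and $v=0$ is feasible from then on. ■

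### 4.3. Exactness of the bounds

Call the data *stationary* if $x=0$, $w_l(d)=Ed$ on a grid $\{-1,0,1\}^{n_d}$, and $\mathbb Y_l=\mathbb Y$ and $\mathbb X_f$ are polytopes with the origin in their interiors. None of these objects may depend on $N$ or $N_r$.

**Theorem 3.** *(Exact worst case)*

1. *Let $(A,B)$ be any pair with $\operatorname{rank}B=m$ and $\bar n\ge2$. There are stationary data with $n_d=\lceil\log_2\bar n\rceil$, possibly with mixed state-input constraints, such that for all $1\le N_r\le N$, Assumption 1 holds and some unsafe move has*
$$\kappa(u)=H_{N_r-1}(\bar n,m).$$
2. *For all $n\ge2$ and $m\le n$, there is a pair with $\bar n=n$ for which the same holds with only box constraints on the states and inputs.*

For $\bar n=1$, Theorem 2 already gives $\kappa(u)=1$ for every unsafe move.

*Proof.* Consider the benchmark in Design S, and take $\delta$ smaller than the probability of every critical leaf. By Lemma 4, each set that rejects $u_\delta$ contains all $H_K(n,m)$ critical leaves. We transfer this example to the stated classes. Equality then follows from Theorems 1 and 2.

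For part 1, use the benchmark of order $\bar n$ with $\eta=0$, and denote its matrices by $(A_*,B_*)$. If $i+jm\le\bar n$, then $A_*^jB_*e_i$ equals $\omega^je_{i+jm}$ plus a combination of later unit vectors. Hence

$$\operatorname{rank}[B_*,\dots,A_*^{j-1}B_*]=\min(jm,\bar n).$$

The benchmark is thus controllable, with indices $\min(\nu_i,\nu+1)$.

Bring the controllable part of $(A,B)$ to the form (4). In each chain $i$, take the $\min(\nu_i,\nu+1)$ coordinates nearest the input. Together they form a subsystem that is not driven by the other coordinates. By Fact 2, it is feedback equivalent to the benchmark.

Give this subsystem the disturbances and constraints of the benchmark, and leave the other coordinates undisturbed. The remaining controllable coordinates are delayed copies of bounded ones, and the uncontrollable coordinates stay at zero. Loose bounds on them complete the data.

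For part 2, use the benchmark of order $n$ with $\eta=1$. Introduce the new inputs

$$\hat v_t=\omega z_t-\sum_{i\le m}G_{ti}v_i,\qquad t=n-m+1,\dots,n.$$

The block of $G$ appearing here is a row permutation of $I+\mathbf 1\mathbf 1^T$, so the change of input is invertible. Constraints (8) become $\hat v_t\le\omega b_t$, and the state bounds are $z_t\le b_t+a_t/\omega$. Loose lower bounds turn both into boxes. ■

Applied with the objective $|v_0-u|^2$, Theorem 3 also shows that Corollary 1 is sharp up to a factor depending only on $n$ and $m$.

The exact count uses a small $\delta$. The next result shows that the exponential growth also occurs for violations of fixed size. As in [13], the state bounds may be softened, while inequalities involving the input stay hard.

**Theorem 4.** *(Violations of fixed size) Let $\operatorname{rank}B=m$, $\bar n\ge2$ and $\lambda=\lambda(\bar n,m)$. There are stationary data for $(A,B)$, possibly with mixed constraints, and a constant $c_0>0$ with the following property. For all $1\le N_r\le N$ and $0<\delta<1$, Assumption 1 holds and there is a move $u$ such that:*

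- *every continuation of $u$ on the full tree that satisfies the inequalities involving the input violates a state or terminal inequality by at least $c_0\delta$;*
- *$\kappa(u)>(1-\delta)\lambda^{N_r-1}$.*

*If only $N=N_r$ is considered, the data can be chosen so that the move is also independent of the horizon.*

*Proof.* Take $\eta=0$ and transfer the benchmark as in Theorem 3. Use Design S for the first assertion and Design T for the last. Since $a_t\ge\frac12$, the first part of Lemma 4 gives the violation, with $c_0=1/(4\lambda)$ and $c_0=\frac12$ respectively.

The transition probabilities telescope, so a critical leaf of type $t$ has probability $a_t\lambda^{-K}\le\lambda^{-K}$. By the second part of Lemma 4, the critical leaves in a rejecting set have total probability greater than $1-\delta$. There are therefore more than $(1-\delta)\lambda^K$ of them. ■

### 4.4. Uncertainty in the system matrices

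The proof of Theorem 1 uses the fact that all nodes of a stage share the same matrices. Without this, the Helly bound cannot be improved.

**Proposition 1.** *(Parametric uncertainty) Let $A_l$ and $B_l$ depend on $d_l$. Under Assumption 1, every unsafe move has $\kappa(u)\le(m+1)^K$. Equality occurs for every $m$ and $K$, with $n=m$ and $N=N_r$.*

*Proof.* Eliminate the inputs as in Lemma 2. A minimally dependent family in $\mathbb R^m$ has at most $m+1$ members, so the largest size grows by a factor of at most $m+1$ per stage.

For equality, let states and inputs lie in $\{z\in\mathbb R^{m+1}:\mathbf 1^Tz=0\}$. Take

$$z^+=\Pi^dz+v,\qquad d\in\{0,\dots,m\},$$

where $\Pi$ is the cyclic shift. Let $x=0$ and impose only $z_N\le\mathbf 1$. Then $v\equiv0$ is feasible. Put $\delta=(m+1)^{-K}$ and $u=(1+\delta)(1,-1/m,\dots,-1/m)$.

Track the entry that equals $1+\delta$ at stage 1. The next disturbance can move it to any position, and some component of $v$ is nonnegative. Along some scenario the entry therefore never decreases, so $u$ is unsafe.

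Suppose that $|S|<(m+1)^K$. Below each stage-1 node, choose a path to a leaf outside $S$. At a node on this path, let the tracked entry be $1+\zeta$, and let the next disturbance on the path move it to position $j$. Apply

$$v=\zeta\big((m+1)e_j-\mathbf 1\big).$$

The entry becomes $1+(m+1)\zeta$ on the path, and exactly $1$ at the other children. Off the path, use $v=0$. All other entries start negative and rise by less than $(m+1)^K\delta=1$ in total. Hence $S$ accepts $u$. ■

## 5. Case Studies

### 5.1. Two-state example

For $n=2$ and $m=1$, the root of (1) is the golden ratio $\varphi$. Design T with $\eta=0$ reads

$$z_1^+=v+d,\qquad z_2^+=\varphi z_1-v-d,\qquad d\in\{-1,0,1\}.$$

The stage constraint is $\varphi(z_2-\varphi^2)\le v$, and the terminal bounds are $z_1\le1$ and $z_2\le\varphi^2$. At the origin, the move $u=0$ is safe and $u=0.1$ is unsafe.

For $N=N_r=2$ this can be checked directly. The scenario $(1,1)$ requires the second input to be at most $0$, while $(1,-1)$ requires it to be at least $0.1\varphi$. Either scenario alone accepts the move.

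In general, the critical leaves are the sequences in $\{-1,1\}^{N_r}$ that start with $1$ and never contain two consecutive entries $-1$. For $N=N_r=20$, every continuation of $u=0.1$ that meets the stage constraint misses a terminal bound by at least $0.1/\varphi>0.06$ in some scenario. Rejecting the move requires more than $0.9\varphi^{19}>8400$ scenarios, although each scenario has only 22 inequalities.

All constraint sensitivities in this example are constant. Constancy of their signs therefore does not make one scenario per inequality sufficient.

### 5.2. Small state and input dimensions

Table 1: Exact worst-case counts $H_{N_r-1}(n,m)$ under additive uncertainty.

| $(n,m)$ | $\lambda$ | $N_r=1$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| (1,1) | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| (2,1) | 1.618 | 1 | 2 | 3 | 5 | 8 | 89 |
| (3,1) | 1.839 | 1 | 2 | 4 | 7 | 13 | 274 |
| (2,2) | 2 | 1 | 2 | 4 | 8 | 16 | 512 |
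| (3,2) | 2.414 | 1 | 3 | 7 | 17 | 41 | 3363 |
| (4,2) | 2.732 | 1 | 3 | 8 | 22 | 60 | 9136 |

The reactor and four-tank models in [13] have four states and two inputs, so the last row bounds the count for their linearizations. For the horizons $N_r\le3$ tested there, eight well-chosen scenarios suffice to reject any given unsafe move of a feasible linearized problem. This is comparable to the reported average numbers of critical scenarios at $N_r=3$, which are 9.24 and 6.97. The gap between linear and worst-case growth becomes large only at longer horizons.

The controllability structure also matters. A four-state plant with indices $(2,2)$ has rate $1+\sqrt3$. With indices $(3,1)$, the effective order is three and the rate is $1+\sqrt2$.

## 6. Conclusion

For feasible multistage problems with linear models, additive uncertainty and convex constraints, the worst-case number of scenarios needed to reject an unsafe move is exactly $H_{N_r-1}(n,m)$. For a prescribed time-invariant pair with independent inputs, and with mixed constraints allowed, it is $H_{N_r-1}(\bar n,m)$. Once there are two states, no rule that keeps polynomially many scenarios can always reproduce the admissible first moves of ideal multistage MPC. The same obstruction applies to any class of nonlinear problems that contains these examples.

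These are worst-case results about selecting scenarios. They do not contradict the soft-constrained stability results or the simulations in [13]. Nor do they restrict methods that add cuts, tighten constraints or parametrize the policy.

Two questions remain open: the exact count for a prescribed pair when state and input constraints must be separate, and upper bounds for nonlinear prediction models.
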